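# On the Tradeoff between Round Complexity and Byzantine-Robustness in Fully-Distributed Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies almost-everywhere Byzantine agreement among $N$ agents on a bounded-degree expander whose topology they do not know. Messages have $O(\log N)$ bits, and the adversary has full information. Known protocols either tolerate fewer than $\sqrt N$ Byzantine agents or take nearly linear time, and combining speed with high tolerance is an open problem. We resolve it up to subpolynomial factors, with a protocol that tolerates $N^{1-o(1)}$ Byzantine agents in $N^{o(1)}$ rounds. Moreover, for every fixed $\varepsilon>0$, one input-independent setup of $O(N^\varepsilon)$ rounds lets each later agreement run in polylogarithmically many rounds against $N/\mathrm{polylog}\,N$ Byzantine agents. Only $O(f)$ agents are given up, where $f$ is the number of Byzantine agents. The analysis resembles a method from privacy-preserving and Byzantine-robust decentralized learning. It compares the attacked process with a virtual, doubly stochastic mixing process, and bounds how much each robust aggregation step enlarges the difference.

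## I. Introduction

Large peer-to-peer systems are sparse, and their participants (termed agents) know little beyond their own neighbors. These agents must nevertheless make common decisions while some of them behave arbitrarily. A few Byzantine agents can surround an honest one, so the attainable goal is agreement among almost all agents [2].

The classical protocols for this task have the topology built in [2]–[4]. Protocols that need no such knowledge are called *fully-distributed*. Two kinds are known for expanders with short messages and a full-information adversary. The protocol of [5] takes $O(\log^3N)$ rounds and tolerates $\sqrt N/\mathrm{polylog}\,N$ Byzantine agents. The faster protocol of [6] tolerates $o(N/\log^2N)$ Byzantine agents and takes $\tilde O(N)$ rounds. Augustine, Dufoulon and Pandurangan [6] ask whether high tolerance, such as $N/\mathrm{polylog}\,N$, is compatible with a very small running time, such as $\mathrm{polylog}\,N$. King, Saia, Sanwalani and Vee [4] had earlier asked for a scalable protocol that works on every sufficiently good expander.

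A related tradeoff appears in the work of Ye, Zhu and Ling [1] on decentralized learning with injected noise. They describe a robust aggregation rule by a virtual mixing matrix and a constant that bounds the deviation from it. In their error bound, averaging divides the variance of the honest noise by the number of agents. The term in which the noise is multiplied by the deviation enjoys no such reduction.

In agreement, noise is wanted, because it breaks ties. The same comparison then suggests why fast protocols stop at $\sqrt N$: averaging shrinks the honest noise to order $N^{-1/2}$, while $f$ Byzantine agents move the average by order $f/N$. We therefore aggregate the noise by a nonlinear rule that does not shrink it. This rule needs a hierarchy of groups, which the agents must build while under attack. Our analysis of both tasks, like the analysis in [1], compares the attacked process with a virtual one.

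### A. Our Contributions

**C1)** For every integer $1\le k\le\sqrt{\log N}$, we give a fully-distributed protocol that tolerates $N/(\log N)^{O(k)}$ Byzantine agents. Its setup takes $N^{1/k}(\log N)^{O(k)}$ rounds, and each agreement takes $(\log N)^{O(k)}$ rounds. To our knowledge, this is the first protocol in this model that tolerates $N^{1/2+\Omega(1)}$ Byzantine agents in subpolynomial time.

**C2)** We introduce an *iterative load scissor*, which builds expanders on many small random groups while enlarging the damaged part of the network by only a polylogarithmic factor.

**C3)** We aggregate independent noise along the resulting hierarchy into a nearly unbiased bit known to almost all agents, without running agreement inside the groups.

We do not obtain polylogarithmic time when the setup is counted. That strongest form of the question in [6] remains open.

### B. Related Works

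**Agreement in Sparse Networks.** With known topology, Upfal [3] tolerates a linear number of faults, and King et al. [4] obtain polylogarithmic cost on a designed network of polylogarithmic degree. Bafna and Minzer [7] design constant-degree networks with efficient fault-tolerant routing. The closest works are [5] and [6], which use random walks. We take from [6] the practice of limiting Byzantine traffic at honest neighbors. Our last two stages use phase kings [16] and local majority votes [2].

**Robust Aggregation.** Virtual mixing matrices, contraction constants and the iterative outlier scissor are due to Wu, Chen and Ling [8]. The work of [1] determines how they interact with injected noise. We use counting analogues of these notions, and do not invoke the Euclidean bounds of [1], [8].

**Routing and Coin Flipping.** The recursive embedding of random graphs on random groups is due to Ghaffari, Kuhn and Su [9], who have no faults to handle. It is refined in [10], and its tradeoff between setup and use appears in [11]. Routing by local random permutations is used in [12]. Low-influence functions and their composition originate in [13]. We use Meka's explicit version [15] of the function of Ajtai and Linial [14].

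### C. Paper Organization

Section II states the problem and Section III presents the protocol. Section IV gives its guarantees, and Section V discusses the resulting tradeoff. Section VI states the properties of the individual aggregation rules, and Section VII concludes. All proofs are in the supplementary material.

## II. Problem Statement

The agents form the vertex set $\mathcal N$ of an undirected graph $\mathcal G$, with $|\mathcal N|=N$. They have distinct $O(\log N)$-bit identifiers and operate in synchronous rounds. In each round, an agent may send $O(\log N)$ bits to each neighbor. A missing or malformed message is replaced by a default value.

The degrees are at most $\Delta$. The matrix $W_{\mathcal G}:=I-\Lambda/(2\Delta)$, where $\Lambda$ is the Laplacian of $\mathcal G$, has spectral gap at least $\gamma>0$. The agents know $N$, $\Delta$ and $\gamma$, but not $\mathcal G$. Constants may depend on $\Delta$ and $\gamma$, logarithms are binary, and $N$ is sufficiently large.

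A set $\mathcal B$ of $f$ Byzantine agents is chosen before the protocol starts, with knowledge of $\mathcal G$ and the protocol. These agents collude and have unlimited computational power. They see all states and random choices up to and including the current round.

Each agent has an input bit. *Almost-everywhere agreement* requires that all but $O(f)$ agents output the same bit. If the non-Byzantine agents have a common input, this bit must equal it.

**Remark 1.** This is the adversary of [6]. Fixing $\mathcal B$ in advance matters: against adaptive faults, agreement needs $\Omega(f/\sqrt{N\log N})$ expected rounds even in a complete network [18].

Table I lists the parameters, where $c_0$ is a sufficiently large constant.

**Table I. Parameters**

| Symbol | Meaning |
|---|---|
| $k$ | depth of the hierarchy, $1\le k\le\sqrt{\log N}$ |
| $D=\lceil c_0\log N\rceil$ | sample size |
| $d=16D$ | number of ports of an agent |
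| $b=\lfloor k^{-1}\log(N/D)\rfloor$ | length of a label block |
| $K=2^b\le N^{1/k}$ | branching factor |
| $q=kb$ | length of a label |
| $\gamma_0=\min\{\gamma/2,1/32\}$ | spectral gap of the virtual networks |
| $\ell=2\lceil 2\gamma_0^{-1}\ln N\rceil+2$ | length of a walk |

## III. Fast and Byzantine-Robust Fully-Distributed Agreement

### A. Virtual Networks

A *network* $G$ is an involution on the set of ports $\mathcal N\times[d]$. Its orbits are edges, and its fixed points are loops. In one *step* of $G$, every agent sends one bit through each port. Let $w_{uv}$ be the fraction of the ports of $u$ that lead to $v$. The matrix $W=(w_{uv})$ is symmetric and doubly stochastic.

**Definition 1 (Virtual mixing matrix and spoiled set).** The agents *emulate* $G$ with *spoiled set* $B\supseteq\mathcal B$ and *slowdown* $s$ if they have a repeatable $s$-round procedure for one step of $G$ with the following property. Whatever the Byzantine agents do, the bits are delivered correctly on every edge with both ends outside $B$. We call $W$ the *virtual mixing matrix* of the emulation.

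The agents do not know $B$, and enlarging $B$ preserves the property. Form $G_0$ by replacing each edge of $\mathcal G$ with $\lfloor d/(2\Delta)\rfloor$ parallel edges and filling the remaining ports with loops. It is emulated with spoiled set $\mathcal B$ and slowdown $1$.

In the analysis, we give the Byzantine agents fictitious independent random choices, distributed as the protocol prescribes. The labels, wires and networks below are defined from these choices and the actual choices of the other agents. They therefore do not depend on the attack.

Each agent draws a uniform *label* in $\{0,1\}^q$, read as $k$ blocks of $b$ bits. An *$i$-class* consists of the agents whose labels have a given prefix of length $i$. We will build networks $G_i$ that are expanders on each $i$-class.

In a *shuffle* of a network, each agent $u$ draws independent uniform permutations $\pi_{u,1},\dots,\pi_{u,\ell-1}$ of $[d]$. A *wire* starts at each port and makes $\ell$ moves along edges. If its $s$-th move enters $u$ through port $p$, its next move leaves through $\pi_{u,s}(p)$. Its $\ell+1$ positions are called *visits*.

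A *slot* is a pair consisting of a move number $s\in[\ell]$ and a departure port. Each shuffle has exactly one wire in each slot. A slot has two *ends*, which hold visits $s-1$ and $s$ of that wire. Thus, one bit can be sent along all wires of a shuffle, in either direction, in $\ell$ steps and without addresses.

### B. Refinement with the Iterative Load Scissor

> **Algorithm 1: Building $G_{i'}$ from $G_i$, for $i<i'\le i+b$**
>
> 1. Draw $M=2^{i'-i}dD$ shuffles of $G_i$. In each shuffle, every agent independently marks one uniform starting port and one uniform ending port.
> 2. The first visit of each wire sends forward its agent's label prefix of length $i'$ if the starting port is marked, and $\bot$ otherwise. The last visit does the same backward, using the ending port. Every visit raises a *flag* if the two strings it sees are equal and are not $\bot$.
> 3. For $t=\lceil\log M\rceil,\dots,0$, perform a pass with cap $C=2^{t+1}D$:
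>    - Each agent counts the flags at each of its slot ends, over all shuffles. Where the count exceeds $C$, it *cuts* the slot by lowering these flags.
>    - In a forward sweep, each visit lowers its flag if its predecessor reports a lowered flag. A backward sweep follows.
> 4. Each agent assigns its flagged first and last visits to ports $1,2,\dots$, ordered by shuffle and then first before last. It keeps at most $d$ and makes the other ports loops.

A wire is *selected* if both of its terminal ports are marked and its terminal agents lie in the same $i'$-class. The virtual network $G_{i'}$ has the selected wires as edges, with ports ordered and padded as in Line 4.

**Remark 2.** A Byzantine relay can make every wire through it appear selected. When $f/N$ is much larger than $1/K$, such forgeries can overload honest slots throughout the network, so the final cap cannot be imposed at once. Halving the cap repeatedly solves this problem, since each pass leaves too few forgeries to overload many slots in the next.

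### C. Aggregation of Noise

Let $g:\{0,1\}^K\to\{0,1\}$ be the function specified in Section VI, with inputs indexed by $\sigma\in\{0,1\}^b$.

> **Algorithm 2: Common coin**
>
> *Wiring (performed once).* For each $j=0,\dots,k-1$, draw and retain $4DK$ shuffles of $G_{jb}$. The source of each wire sends block $j+1$ of its label. The receiver files the wire under the block received.
>
> *Toss.*
> 1. Every agent draws a fresh uniform bit. By flooding for $\ell$ hops in $G_q$, each agent adopts the bit of the smallest identifier in its $q$-class.
> 2. For $j=k-1,\dots,0$, every agent sends its bit along its retained wires in $G_{jb}$. Each receiver takes the majority of the wires filed under each $\sigma$, applies $g$ to the $K$ results, and adopts the value.

All ties and empty majorities are resolved as $0$.

### D. Agreement

To *sample* in $G_i$, the agents draw $D$ fresh shuffles and send their current messages along all wires. In each shuffle, each agent reads the wire arriving at a uniform port. Traced backward from a given agent, these wires are $D$ independent random walks of length $\ell$.

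> **Algorithm 3: Almost-everywhere agreement**
>
> *Setup.* For $j=0,\dots,k-1$, build each $G_i$ with $jb<i\le(j+1)b$ from $G_{jb}$. Perform the wiring of Algorithm 2. Then hold $R=\lceil5\log N\rceil$ *elections* of $q$ tosses each. In every election, agent $u$ records its $q$ outcomes as a string $Z_u$.
>
> *Agreement.* Let $x_u$ be the input of $u$. For each election in turn, perform the following phase with its strings $Z_u$.
> 1. Sample the bits $x$ in $G_0$. Let $\phi_u$ be the fraction of ones seen by $u$, and set $y_u=\mathbf 1[\phi_u\ge1/2]$.
> 2. By flooding in $G_q$, adopt as $y_u$ the value of the smallest identifier in the $q$-class.
> 3. For $i=q-1,\dots,0$, sample in $G_i$. Agent $u$ sends $y_u$ if its label agrees with $Z_u$ in bit $i+1$, and $\bot$ otherwise. It resets $y_u$ to the majority of its samples other than $\bot$.
> 4. Set $x_u=1$ if $\phi_u\ge3/4$, set $x_u=0$ if $\phi_u\le1/4$, and otherwise set $x_u=y_u$.
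>
> Finally, fix a constant $r_0$ with $(1-\gamma)^{r_0}\le1/5$. Repeat $\lceil\log N\rceil$ times: compute $W_{\mathcal G}^{r_0}x$ by local averaging and round each entry to a bit. Output $x_u$.

## IV. Disagreement Measure and Agreement Guarantee

### A. Virtual Mixing Matrices

Write $W_i$ for the matrix of $G_i$, and $J_Q=\mathbf 1\mathbf 1^\top/|Q|$ for averaging over a set $Q$. Call the labels *balanced* if, for every $i\le q$, all $2^i$ classes have size in $[\frac34,\frac54]\cdot N2^{-i}$. Call $G_i$ *well mixing* if its edges stay inside $i$-classes and $\|W_i|_Q-J_Q\|\le1-\gamma_0$ on every $i$-class $Q$. In this case,

$$
\left|\,|Q|\,(W_i^s)_{uv}-1\right|\le 1/N\qquad\text{for }u,v\in Q,\quad s\ge\ell/2-1. \tag{1}
$$

**Theorem 1 (Virtual networks).** *With probability at least $1-N^{-6}$, the labels are balanced and $G_0,\dots,G_q$ are well mixing. On the same event, under every attack, these networks are emulated with slowdown at most $(4\ell D)^k$ and a common spoiled set $B_*$ of size at most $(\log N)^{O(k)}f$. The set $B_*$ can be chosen so that an $\ell$-step walk in $G_0$ from any agent outside $B_*$ meets $\mathcal B$ with probability at most $0.01$.*

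The attack may spoil some classes entirely. Theorem 1 bounds only the total damage, so the coin must tolerate any placement of it.

### B. Disagreement Measure

**Theorem 2 (Disagreement measure).** *With probability at least $1-N^{-5}$, the conclusions of Theorem 1 hold and, conditionally on the history through the wiring, the following is true. Each toss has an associated bit $z$ and set $U\supseteq B_*$ such that every agent outside $U$ obtains $z$. The pairs $(z,U)$ of different tosses are independent and identically distributed, and*

$$
\left|\mathbb P(z=1)-\tfrac12\right|\le N^{-3},\qquad H:=\frac{\mathbb E|U|}{N}\le(\log N)^{O(k)}\,\frac{f+1}{N}. \tag{2}
$$

The honest noise thus reaches the top of the hierarchy at full strength. The Byzantine influence grows by only a polylogarithmic factor per level.

### C. Agreement Guarantee

**Theorem 3 (Agreement).** *There is a constant $c=c(\Delta,\gamma)$ such that the following holds for all integers $1\le k\le\sqrt{\log N}$ and all*

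$$f\le N/(\log N)^{ck}.$$

*The setup of Algorithm 3 takes at most $N^{1/k}(\log N)^{ck}$ rounds and succeeds with probability at least $1-N^{-4}$. After a successful setup, each execution of the agreement part takes at most $(\log N)^{ck}$ rounds and achieves almost-everywhere agreement with probability at least $1-N^{-4}$. Its inputs may depend on the entire earlier history.*

## V. Tradeoff between Round Complexity and Byzantine-Robustness

A deeper hierarchy has a smaller branching factor, which shortens the setup. It also amplifies the Byzantine influence more often. Taking $k=\lceil\sqrt{\log N/\log\log N}\rceil$ and $k=\lceil2/\varepsilon\rceil$ in Theorem 3 gives the two main cases.

**Corollary 1.** *With high probability, fully-distributed almost-everywhere agreement is achieved*

1. *in $2^{O(\sqrt{\log N\log\log N})}$ rounds, including setup, against $N/2^{O(\sqrt{\log N\log\log N})}$ Byzantine agents;*
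2. *for every fixed $0<\varepsilon\le1$, in $(\log N)^{O(1/\varepsilon)}$ rounds after one setup of $O(N^\varepsilon)$ rounds, against $N/(\log N)^{O(1/\varepsilon)}$ Byzantine agents.*

**Table II. Fully-distributed protocols with short messages**

| Protocol | Byzantine agents | Rounds |
|---|---|---|
| [5] | $\sqrt N/\mathrm{polylog}\,N$ | $O(\log^3N)$ |
| [6] | $o(N/\log N)$ | $\tilde O(N^2)$ |
| [6] | $o(N/\log^2N)$ | $\tilde O(N)$ |
| Corollary 1(1) | $N^{1-o(1)}$ | $N^{o(1)}$ |
| Corollary 1(2) | $N/\mathrm{polylog}\,N$ | $O(N^\varepsilon)$ once, then $\mathrm{polylog}\,N$ |

In the first case, each non-Byzantine agent sends $N^{o(1)}$ bits in total. This answers the scalability question of [4] up to subpolynomial factors. In the second case, the power of $\log N$ lost in tolerance is larger than in [6].

**Remark 3.** The factor $N^{1/k}$ already occurs when such hierarchies are built without faults. The best fault-free construction time known to us is $2^{O(\sqrt{\log N})}$ [10]. We do not claim that the tradeoff is optimal.

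## VI. Amplification Constants and Virtual Mixing Matrices of the Aggregation Rules

Two constants, $\rho$ and $\tau$, take the role of the contraction constant in [1]. Each bounds the deviation from the virtual process after one step in terms of the deviation before it. They exceed $1$, so we call them amplification constants.

### A. Iterative Load Scissor

**Lemma 1 (Virtual mixing matrix).** *Fix balanced labels and a well mixing $G_i$. With probability at least $1-N^{-8}$ over Line 1 of Algorithm 1, the selected wires need at most $d$ ports at each agent, $G_{i'}$ is well mixing, and each slot carries at most $D$ selected wires.*

**Lemma 2 (Amplification constant).** *Suppose that the conclusions of Lemma 1 hold and that $G_i$ is emulated with spoiled set $B$. Under every attack, Algorithm 1 yields an emulation of $G_{i'}$ with a spoiled set $B'\supseteq B$ satisfying*

$$|B'|\le\rho|B|,\qquad\rho=O(\log^5N).$$

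*The construction takes $O(K\log^4N)$ steps of $G_i$, and one step of $G_{i'}$ takes $4\ell D$ steps of $G_i$.*

The essential point is that $\rho$ does not grow with the branching factor $K$.

### B. Resilient Function

For a Boolean function $h$ and a set $S$ of coordinates, let $I_S(h)$ be the probability that uniform values outside $S$ leave $h$ undetermined. We use the main theorem of [15]: for every sufficiently large $m$, there is a polynomial-time computable $h:\{0,1\}^m\to\{0,1\}$ with $|\mathbb P(h=1)-\frac12|\le\frac1{10}$ and $I_S(h)\le c_1|S|\log^2m/m$ for all $S$, where $c_1$ is absolute.

Set $r=\lceil2\log N\rceil$. Let $g$ be the parity of $r$ copies of $h$ on disjoint sets of $m=\lfloor K/r\rfloor$ inputs. Here $m$ is large because $b\ge\sqrt{\log N}-2$.

**Lemma 3 (Aggregation with erasures).** *Let $(z_\sigma,e_\sigma)$ be $K$ independent pairs of bits with $|\mathbb P(z_\sigma=1)-\frac12|\le\eta\le\frac16$. The two bits of a pair may be dependent. Put $E=\{\sigma:e_\sigma=1\}$. For some $\tau=O(\log^3N)$,*

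$$
\left|\mathbb P(g(z)=1)-\tfrac12\right|\le K\eta+\tfrac12\,5^{-r}, \tag{3}
$$

$$
\mathbb P\big(\text{the values outside }E\text{ leave }g\text{ undetermined}\big)\le\frac{\tau\,\mathbb E|E|}{K}+K\eta. \tag{4}
$$

## VII. Conclusions

The threshold $\sqrt N$ does not limit subpolynomial-time agreement on unknown expanders. The agents can build a hierarchy of virtual mixing matrices under attack and use it to turn independent noise into a common coin. This gives tolerance $N^{1-o(1)}$ in $N^{o(1)}$ rounds, and tolerance $N/\mathrm{polylog}\,N$ in polylogarithmic time after a short setup. Whether the setup can also be made polylogarithmic is left open.

---

# Supplementary Material

We repeatedly use the following consequence of double stochasticity. If $Q$ is an $i$-class and $F$ is any set of agents, then in $G_i$,

$$
\sum_{u\in Q}\mathbb P(\text{an }\ell\text{-step walk from }u\text{ meets }F)\le(\ell+1)|F\cap Q|. \tag{5}
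$$

With balanced labels, every $q$-class has at most $2^{k+1}D$ members. Also, an $i'$-class $Q'$ inside an $i$-class $Q$ satisfies

$$
\tfrac35\,2^{i-i'}\le|Q'|/|Q|\le\tfrac53\,2^{i-i'}. \tag{6}
$$

## I. Proof of Theorem 1

There are at most $2N$ classes, each of expected size at least $D$. By Chernoff's inequality, the labels are balanced with probability at least $1-N^{-8}$.

The matrix $W_0=I-\lfloor d/(2\Delta)\rfloor\Lambda/d$ is positive semidefinite and has gap at least $\gamma/2$, so $G_0$ is well mixing. Apply Lemma 1 successively to the $q\le\log N$ refinements, each of which uses fresh shuffles. The total failure probability is at most $N^{-6}$.

Every $G_i$ is at most $k$ refinements away from $G_0$. Lemma 2 gives slowdown at most $(4\ell D)^k$ and a spoiled set of size at most $\rho^kf$. By (5), at most $100(\ell+1)f$ agents have a walk in $G_0$ that meets $\mathcal B$ with probability above $0.01$. Let $B_*$ be the union of these agents and all the spoiled sets. Then

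$$|B_*|\le\big((q+1)\rho^k+100(\ell+1)\big)f,$$

which completes the proof. ∎

## II. Proof of Theorem 2

**The wiring.** Fix a level $j$, a receiver $u$, one of its ports and a block $\sigma$. The $4DK$ retained wires arriving at this port are independent. By (1) and (6), each has a source whose block $j+1$ equals $\sigma$ with probability at least $1/(2K)$. Hence at least $D$ of them do, except with probability $e^{-D/4}$. A union bound shows that, except with probability $N^{-6}$,

$$\text{every receiver has at least }dD\text{ wires from each block }\sigma,\text{ at every level.} \tag{7}$$

Condition on a history through the wiring for which (7) and Theorem 1 hold. Call a retained wire *dirty* if it visits $B_*$, and *clean* otherwise. Clean wires are filed correctly and always deliver correctly. At each level, every agent is the source of exactly $4dDK$ wires, and at most $4dDK(\ell+1)|B_*|$ wires are dirty.

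**The virtual toss.** If a $q$-class $Q$ avoids $B_*$, let $z_Q$ be the fresh bit of its member with the smallest identifier. Otherwise, let $z_Q$ be a fictitious independent uniform bit. For a $jb$-class $Q$ with $j<k$, let $z_Q$ be the value of $g$ on the bits of its $K$ subclasses. Put $z=z_{\mathcal N}$.

Disjoint classes have independent bits. Let $\eta_j$ be the largest bias among the $jb$-classes. Then $\eta_k=0$, and (3) gives $\eta_j\le K\eta_{j+1}+\frac12 5^{-r}$. By induction, $\eta_j\le5^{-r}K^{k-j-1}$ for $j<k$, and so

$$K\eta_j\le5^{-r}K^k\le N^{-3}\qquad\text{for all }j. \tag{8}$$

**Agents that may disagree.** Let $U_k$ be the union of the $q$-classes that meet $B_*$. Given $U_{j+1}$, charge the level-$j$ wires arriving at $u$ as follows.

- A dirty wire is charged to $(u,\sigma)$ for the block $\sigma$ of its source, and also for the block under which it was filed.
- A clean wire with source in $U_{j+1}$ is charged to $(u,\sigma)$ for the block $\sigma$ of its source.

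For $u\notin B_*$, call $(u,\sigma)$ *erased* if it has at least $dD/2$ charges. Let $U_j$ consist of $B_*$ and all other agents $u$ for which the virtual bits of the non-erased subclasses leave $g$ undetermined. Put $U=U_0$.

We claim that, after level $j$, every agent outside $U_j$ holds the virtual bit of its $jb$-class. For $j=k$, the flooding is undisturbed, and the class has diameter at most $\ell$ by (1). Suppose that the claim holds for $j+1$ and that $(u,\sigma)$ is not erased. By (7), more than $dD/2$ wires filed under $\sigma$ are clean and have sources outside $U_{j+1}$. Fewer than $dD/2$ other wires are filed there. The majority is therefore the virtual bit of subclass $\sigma$, and the claim follows from the definition of $U_j$.

Given the fixed history, these sets depend only on the bits of the $q$-classes, and not on the attack during the toss. Thus, different tosses give independent and identically distributed pairs $(z,U)$. By induction, whether $u\in U_j$ depends only on the bits inside the $jb$-class of $u$. Hence, for fixed $u$, the bit of subclass $\sigma$ and the indicator that $(u,\sigma)$ is erased form pairs that are independent over $\sigma$.

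**The recursion.** Counting charges, the number of erased pairs at level $j$ is at most

$$
\frac{4dDK\big(2(\ell+1)|B_*|+|U_{j+1}|\big)}{dD/2}=8K\big(2(\ell+1)|B_*|+|U_{j+1}|\big).
$$

Apply (4) to every $u\notin B_*$, and use (8). With $H_j=\mathbb E|U_j|/N$ and $\beta=|B_*|/N$, we obtain

$$
H_j\le8\tau H_{j+1}+\big(1+16\tau(\ell+1)\big)\beta+N^{-3},\qquad H_k\le2^{k+1}D\beta.
$$

Iterating $k$ times and inserting the bound on $|B_*|$ proves (2). ∎

## III. Proof of Theorem 3

**Round complexity.** The refinements, the wiring and the $Rq$ tosses take $K(\log N)^{O(1)}$ emulated steps in total. The agreement part takes $(\log N)^{O(1)}$ steps. Each step costs at most $(4\ell D)^k$ rounds, and $K\le N^{1/k}$. Both time bounds follow.

**Elections.** Condition on the event of Theorem 2. In one election, let $Z\in\{0,1\}^q$ collect the virtual bits, and let $F$ be the union of the $q$ sets $U$. Then $F\supseteq B_*$, and $Z_u=Z$ for $u\notin F$. Let $Q_i$ be the $i$-class specified by $Z$. Call the election *good* if

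$$
|F\cap Q_i|<\theta|Q_i|\quad\text{for all }0\le i\le q,\qquad\theta^{-1}:=10^4(\ell+1)2^{k+1}D.
$$

The set $F$ may be correlated with $Z$. Put $p_u=\mathbb P(u\in U)$. The tosses are independent, and each outcome of a toss has probability at least $1/3$. Therefore $\mathbb P(u\in F\mid Z)\le3qp_u$. By (2), each $i$-class equals $Q_i$ with probability at most $2\cdot2^{-i}$. Consequently,

$$
\mathbb E\frac{|F\cap Q_i|}{|Q_i|}\le\frac{2\cdot2^{-i}}{\frac34N2^{-i}}\sum_u3qp_u=8qH.
$$

By Markov's inequality, an election fails to be good with probability at most $8q(q+1)H/\theta$. By (2), this is at most $1/2$ when $c$ is large enough. The elections are independent, so one of them is good except with probability $2^{-R}\le N^{-5}$.

Call the setup successful if the event of Theorem 2 holds and some election is good. Fix such a setup. In each sampling below, the messages are fixed before the fresh shuffles are drawn. Each concentration statement concerns $D$ independent walks and fails with probability $e^{-\Omega(D)}$. There are $O(N\log^2N)$ such statements, so all hold with probability at least $1-N^{-4}$.

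**Estimates and persistence.** At the start of a phase, let $\phi N$ be the number of non-Byzantine agents holding $1$. Let $u\notin B_*$. A sample of $u$ equals $1$ whenever its walk avoids $\mathcal B$ and ends at such an agent. It can equal $1$ only if the walk meets $\mathcal B$ or ends at such an agent. By (1), Theorem 1 and Hoeffding's inequality,

$$|\phi_u-\phi|\le0.02. \tag{9}$$

Thus, if at least $0.9N$ non-Byzantine agents hold the same bit, all agents outside $B_*$ adopt it in Line 4. Since $|B_*|\le0.01N$, this state persists. It holds from the start when the non-Byzantine agents have a common input.

**A phase with a good election.** The class $Q_q$ avoids $F$, because $\theta|Q_q|<1$. After Line 2, all its members hold $y=\mathbf 1[\phi_v\ge1/2]$, where $v\notin B_*$ is the member with the smallest identifier.

We show by downward induction that, after iteration $i$ of Line 3, at least $99\%$ of $Q_i$ lie outside $F$ and hold $y$. By (5), at least $99\%$ of the agents $u\in Q_i$ have a walk in $G_i$ that meets $F$ with probability at most $0.01$. These agents lie outside $F$. Fix one of them.

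A member of $Q_i\setminus F$ sends a bit exactly when it belongs to $Q_{i+1}$. By (1), (6) and the induction hypothesis, a sample of $u$ is guaranteed to equal $y$ with probability at least

$$0.99\cdot0.3\,(1-1/N)-0.01\ge0.28.$$

It can equal $1-y$ only if its walk meets $F$ or ends in the exceptional $1\%$ of $Q_{i+1}$. This has probability at most $0.03$. By Hoeffding's inequality, $u$ adopts $y$, which completes the induction.

Hence at least $0.99N$ agents lie outside $F$ and have $y_u=y$. If $y=1$, applying (9) to $v$ and $u$ gives $\phi_u\ge0.46$, so all these agents set $x_u=1$. The case $y=0$ is symmetric. By persistence, at least $0.99N$ non-Byzantine agents hold a common bit after the last phase. This bit is the common input if there is one.

**Final contraction.** Let $E$ consist of the Byzantine agents and the agents holding the other bit, and suppose that $|E|\le N/10$. An agent at distance more than $r_0$ from $\mathcal B$ errs in the next iteration only if its entry of $W_{\mathcal G}^{r_0}\mathbf 1_E$ is at least $1/2$. We have

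$$\big\|W_{\mathcal G}^{r_0}\mathbf 1_E-(|E|/N)\mathbf 1\big\|^2\le|E|/25,$$

and each such entry contributes at least $0.16$ to the left-hand side. The next exceptional set therefore has size at most $|E|/4+(\Delta+1)^{r_0}f$, which is again at most $N/10$. After $\lceil\log N\rceil$ iterations, its size is at most $1/N+\frac43(\Delta+1)^{r_0}f$. Being an integer, it is at most $2(\Delta+1)^{r_0}f$. ∎

## IV. Amplification Constants and Virtual Mixing Matrices

### A. Proof of Lemma 1

Fix an $i'$-class $Q'$ inside an $i$-class $Q$. Put $a=M|Q'|/(d|Q|)$, so that $D/2\le a\le2D$ by (6). For $u,v\in Q'$, let $(X_m)_{uv}$ indicate that shuffle $m$ has a selected wire from $u$ to $v$. The matrices $X_m$ are independent, and each has at most one nonzero entry in every row and column.

The wire leaving the marked port of $u$ is a random walk, and its ending port is marked with probability $1/d$. Hence $\mathbb E(X_m)_{uv}=(W_i^\ell)_{uv}/d$. For $S=\sum_m(X_m+X_m^\top)$, (1) gives $\|\mathbb ES-2aJ_{Q'}\|\le2a/N$.

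The matrix Bernstein inequality [17] states that independent, centered, symmetric matrices $Y_m$ of order at most $N$, with $\|Y_m\|\le L$ and $\|\sum_m\mathbb EY_m^2\|\le\nu$, satisfy

$$\mathbb P\Big(\Big\|\sum_mY_m\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2\nu+2Lt/3}\Big).$$

Take $Y_m$ to be the centered version of $X_m+X_m^\top$, so that $L=4$. We have $(X_m+X_m^\top)^2\preceq2(X_mX_m^\top+X_m^\top X_m)$. Both products on the right are diagonal, with expected entries at most $(1+1/N)a/M$. Thus $\nu=5a$ is admissible.

Use $t=a/5$, and apply Chernoff's inequality to the row and column sums of $\sum_mX_m$. With probability at least $1-N^{-10}$,

$$\|S-2aJ_{Q'}\|\le a/4,\qquad|(S\mathbf 1)_u-2a|\le a/4\quad\text{for all }u\in Q'.$$

In particular, the degrees are at most $4.5D<d$. On $\mathbf 1^\perp$, the Laplacian $\Lambda'=\mathrm{diag}(S\mathbf 1)-S$ has eigenvalues between $1.5a\ge0.75D$ and $9D$. Padding with loops gives $W_{i'}|_{Q'}=I-\Lambda'/d$. Therefore $\|W_{i'}|_{Q'}-J_{Q'}\|\le1-1/32$.

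Now fix a slot and a shuffle. The parts of the wire before and after the slot are independent random walks, and one has length at least $\ell/2-1$. By (1) and (6), their terminal agents share an $i'$-class with probability at most $2\cdot2^{i-i'}$. Both terminal ports are marked with conditional probability $d^{-2}$. The number of selected wires in the slot is thus binomial with mean at most $2D/d<1$, and it exceeds $D$ with probability at most $2^{-D}$. A union bound over the classes and the $Nd\ell$ slots completes the proof. ∎

### B. Proof of Lemma 2

Here a wire is *dirty* if it visits $B$, and *clean* otherwise. A *segment* is a maximal run of consecutive visits outside $B$. It is dirty if its wire is dirty. Let $\Sigma\le2\ell d|B|$ be the number of slots with an end in $B$.

**Flags on segments.** Communication within a segment is correct, so its flags are equal after Line 2. They are also equal after each pass. Indeed, the forward sweep makes them nonincreasing along the segment, and the backward sweep makes them all equal to the last one.

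A clean wire is initially flagged exactly when it is selected. It loses its flags only if one of its slots is cut. Every dirty segment has a visit at the unspoiled end of one of the $\Sigma$ slots. Hence,

$$
\text{if every unspoiled slot end has at most }A\text{ flags, at most }A\Sigma\text{ dirty segments are flagged.} \tag{10}
$$

**One pass.** Before the pass with cap $C$, every unspoiled slot end has at most $2C$ flags. This holds initially because $M\le2C$, and afterward because of the preceding pass. By (10), at most $2C\Sigma$ dirty segments are flagged.

Suppose that an agent outside $B$ cuts a slot. It sees more than $C$ flags there, of which at most $D\le C/2$ belong to clean wires. More than $C/2$ therefore belong to dirty segments. Each segment meets at most $\ell$ slots, so the number of slots cut outside $B$ in this pass is at most

$$\frac{2C\Sigma\ell}{C/2}=4\ell\Sigma. \tag{11}$$

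**The new spoiled set.** Let $P=\lceil\log M\rceil+1=O(\log N)$ be the number of passes. Form $B'$ by adding three groups of agents to $B$.

1. The terminal agents of selected dirty wires. There are at most $D\Sigma$ such wires.
2. The terminal agents of selected clean wires that use a cut slot. By (11), there are at most $4\ell PD\Sigma$ such wires.
3. The agents holding a terminal visit of a wire in a dirty segment that remains flagged. By (10), there are at most $2D\Sigma$ such segments, and each contains at most one terminal visit.

Consequently,

$$|B'|\le|B|+(4+8\ell P)D\Sigma=O(\log^5N)\,|B|.$$

At an agent outside $B'$, the flagged terminal visits are exactly those of its selected wires. All these wires are clean and fully flagged. Line 4 therefore gives this agent exactly its ports in $G_{i'}$.

**The emulation.** To execute a step of $G_{i'}$, bits are relayed along flagged visits, first forward and then backward. At each slot, they are sent in increasing order of the shuffle index and padded to $2D$ bits. A terminal visit without a port supplies $0$. If both ends of a slot lie outside $B$, they flag the same shuffles, so the receiver interprets every position correctly. All slots of a clean wire have this property. Thus, every edge between agents outside $B'$ delivers correctly, at a cost of $4\ell D$ steps of $G_i$.

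Finally, Lines 2 and 3 take $O(M\ell(q+P))=O(K\log^4N)$ steps of $G_i$. ∎

### C. Proof of Lemma 3

Under uniform inputs, the parity of the $r$ independent copies of $h$ has bias at most $\frac12 5^{-r}$. It is undetermined only if some copy is. Hence

$$I_S(g)\le\frac{c_1|S|\log^2m}{m}\le\frac{\tau|S|}{3K},\qquad\tau:=6c_1r\log^2K.$$

The law of $z$ is within total variation distance $K\eta$ of the uniform law, which proves (3).

Put $p_\sigma=\mathbb P(e_\sigma=1)$. Both values of $z_\sigma$ have probability at least $1/3$, so $\mathbb P(e_\sigma=1\mid z_\sigma)\le\min\{1,3p_\sigma\}$. Using independent extra randomness for each $\sigma$, choose $e'_\sigma\ge e_\sigma$ for which this bound is an equality for both values of $z_\sigma$.

The set $E'=\{\sigma:e'_\sigma=1\}$ contains $E$, is independent of $z$, and satisfies $\mathbb E|E'|\le3\,\mathbb E|E|$. If the values outside $E$ leave $g$ undetermined, so do the values outside $E'$. Conditioning on $E'$ bounds the probability of this event by

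$$\mathbb E\,I_{E'}(g)+K\eta\le\frac{\tau\,\mathbb E|E|}{K}+K\eta,$$

which proves (4). ∎
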